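\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Hw}{H_{\mathrm{wt}}}
\newcommand{\dw}{d_{\mathrm{wt}}}

\begin{document}
\title{When Is Structured Sparsity Weighted Sparsity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted sparsity of Rauhut and Ward describes the support of a signal by one knapsack inequality, and Jo's Iterative Hard Weighted Thresholding (IHWT) recovers signals described in this way. We ask which combinatorial priors on the support can be replaced by such an inequality at no cost in measurements. A family $\F$ of supports of size at most $r$, closed under taking subsets, has measurement complexity of order $H=\log|\F|$. We show that the cost of the best weights is a maximum entropy $\Phi\ge H$: the best Gaussian threshold of weighted $\ell_1$ minimization is $2\Phi+O(\sqrt{r\Phi})$. To this accuracy, weights contribute only a ranking of the atoms. For every matroid the threshold is $(2+o(1))H$ as $H/r\to\infty$. For every $k$-system, weights lose asymptotically a factor of at most $k$, and this is sharp. The weights come from one random greedy pass. A sorting version of IHWT then recovers the whole model stably from $O(kH)$ measurements, even when projecting onto the model is NP-hard. Finally, unions of disjoint blocks are the only obstruction to using weights, up to a factor $\log\log N$ that cannot be removed.
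\end{abstract}

\section{Introduction}
Compressed sensing has two standard ways to use prior knowledge about a support. Model-based methods \cite{BD,BCDH} specify a family $\F$ of admissible supports and work with $O(\log|\F|)$ measurements. Each iteration solves a combinatorial problem over $\F$, either exactly \cite{BCDH,KC} or through two approximation oracles designed for the model \cite{HIS}.

The second way is to attach a weight to each atom. Rauhut and Ward \cite{RW} call a signal weighted sparse if the squared weights on its support have a small sum. Jo \cite{Jo} treats these signals as a model in their own right, and extends Iterative Hard Thresholding to them. He observes that the projection involves a combinatorial search, and replaces it in his experiments by a sort. He also raises the questions of how to rank the atoms and how fast their weights should grow.

A weight vector consists of $N$ numbers, so it appears unable to express that a support is a forest or a matching. However, recovery only needs a weighted model that \emph{contains} $\F$ and is not much more expensive. This leads to our question: for which $\F$ does such a weighted model exist?

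Earlier work optimizes the weights for a given partition of the atoms \cite{TR,OKH,Flinth}, or for a given distribution on supports \cite{MP,DJRV}. Bah and Ward \cite{BW} bound the number of measurements from above for given weights. To our knowledge, the best weights for a general combinatorial model have not been compared with the model itself. Our results are these.
\begin{enumerate}
\item For every model, we determine to leading order the logarithmic size of the smallest weighted model containing it, and the best threshold of weighted $\ell_1$ minimization (Theorem \ref{cost}).
\item For matroids, weights lose nothing to leading order. For $k$-systems they lose at most a factor $k$, and they can be computed with $O(N\log 2r)$ membership queries (Theorem \ref{greedy}). For matroids we also find the threshold at proportional sparsity, extending the formula known for partitions (Theorem \ref{matroid}).
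\item If weights are wasteful for a model, they are already wasteful on a union of disjoint supports of equal size, up to a sharp factor $\log\log N$ (Theorem \ref{blocks}).
\item Logarithmically growing weights compete with all nondecreasing weights, on each signal separately (Theorem \ref{universal}). Sorting can replace the projection in IHWT, provided that it rounds the budget upward (Theorem \ref{sort}).
\end{enumerate}

Section 2 collects definitions and the results we borrow. Section 3 compares weights with models. Section 4 treats the growth of the weights, the recovery algorithm and examples.

\section{Weighted Sparsity and Support Models}
Signals are real, logarithms are natural, $\log_+=\max(\log,0)$, and $c,C$ are positive absolute constants. We write $g$ for a standard normal variable and $\bm g$ for a standard normal vector. As in \cite{RW,Jo}, a weight vector has entries $\omega_j\ge1$, and
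\[
\omega(S)=\sum_{j\in S}\omega_j^2,\qquad
\|\bm x\|_{\omega,1}=\sum_j\omega_j|x_j|,\qquad
\K_{\omega,s}=\{S\subseteq[N]:\omega(S)\le s\}.
\]
The weighted restricted isometry constant $\delta_{\omega,s}$ of $\bm A\in\mathbb R^{m\times N}$ is the least $\delta$ such that $\big|\|\bm{Ax}\|_2^2-\|\bm x\|_2^2\big|\le\delta\|\bm x\|_2^2$ whenever $\operatorname{supp}\bm x\in\K_{\omega,s}$.

\begin{definition}
A \emph{model} is a family $\F$ of subsets of $[N]$ that contains all singletons and is closed under taking subsets. Its \emph{rank} $r$ is the largest size of a member, and $H=H(\F)=\log|\F|$. Its \emph{restriction} to a nonempty set $V$ is the model $\F_V=\{S\in\F:S\subseteq V\}$ on the atoms of $V$.
\end{definition}

Every model has $H\ge r\log2$ and $H\ge\log N$. The next lemma explains why we take $H$ as the benchmark. It combines known tools, and we claim no novelty for it.

\begin{lemma}\label{count}
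Say that $\bm A$ embeds $\F$ if $\frac34\|\bm x\|_2^2\le\|\bm{Ax}\|_2^2\le\frac54\|\bm x\|_2^2$ whenever $\bm x$ is supported in a union of two members. If $m\ge C(H+u)$ with $u>0$, a matrix with independent $\mathcal N(0,1/m)$ entries embeds $\F$ with probability at least $1-e^{-u}$. Every matrix that embeds $\F$ has $m\ge H/42$.
\end{lemma}
\begin{proof}
The first claim is the sampling theorem of \cite{BD}, applied to at most $e^{2H}$ subspaces of dimension at most $2r\le3H$.

For the second, let $T$ be the set of vectors in the unit ball with support in $\F$, and put
\[
W=\E\sup_{\bm x\in T}\langle\bm g,\bm x\rangle=\E\max_{S\in\F}\|\bm g_S\|_2 .
\]
Let $X$ be a maximal $\frac14$-separated subset of $T$. Comparing volumes in $\mathbb R^m$ gives $|X|\le(1+8\sqrt{5/3})^m\le12^m$. Since $T\subseteq X+\frac14T+\frac14T$, we have $W\le\sqrt{2m\log12}+W/2$, and so $W^2\le20m$. The Gaussian Poincar\'e inequality then gives $\E\max_S\|\bm g_S\|_2^2\le W^2+1\le21m$.

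Barvinok and Samorodnitsky \cite[Theorem 3.1]{BS}, sharpening an inequality of Talagrand, prove that $H\le\E\max_{S\in\F}\sum_{j\in S}\gamma_j$ for independent $\gamma_j$ with $\Pr(\gamma_j>t)=1/(1+e^t)$. For $a\ge0$, Jensen's inequality gives
\[
\Pr(|g|>a)=e^{-a^2/2}\,\E e^{-a|g|}\ge e^{-a^2/2-a}\ge e^{-a^2-1}.
\]
Thus $g^2+1$ stochastically dominates $\gamma_j$, and $H\le\E\max_S\|\bm g_S\|_2^2+r\le2\,\E\max_S\|\bm g_S\|_2^2\le42m$.
\end{proof}

We also consider the program
\begin{equation}\label{l1}
\text{minimize }\|\bm z\|_{\omega,1}\quad\text{subject to}\quad\bm{Az}=\bm{Ax}.
\end{equation}
Let $d(\omega,S)$ be the statistical dimension of the descent cone of $\|\cdot\|_{\omega,1}$ at a vector with support $S\ne\emptyset$. This is the mean squared length of the projection of $\bm g$ onto the cone, and it depends on the vector only through $S$. It is the recovery threshold for Gaussian $\bm A$: the program succeeds if $m\ge d+\lambda$ and fails if $m\le d-\lambda$, except with probability $4\exp(-c\lambda^2/(d+\lambda))$ \cite{ALMT}. To estimate it, put
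\[
\psi(t)=\E(|g|-t)_+^2,\qquad J_S(\bm t)=\sum_{j\in S}(1+t_j^2)+\sum_{j\notin S}\psi(t_j)\qquad(\bm t\ge0).
\]

\begin{prop}[Foygel and Mackey {\cite[Section II-C and Proposition 1]{FM}}]\label{fm}
For all $\omega$ and $S\neq\emptyset$,
\[
\sqrt{d(\omega,S)}\le\min_{\tau\ge0}\sqrt{J_S(\tau\omega)}\le\sqrt{d(\omega,S)}+6 .
\]
\end{prop}

Their result applies to any norm with a subgradient $\bm w_0$ such that $\langle\bm w-\bm w_0,\bm w_0\rangle=0$ for all subgradients $\bm w$ at $\bm x$. Here $\bm w_0=(\omega_j\operatorname{sign}x_j)_j$, and $J_S(\tau\omega)$ is the mean squared distance from $\bm g$ to $\tau$ times the subdifferential.

A change of variable gives $\psi(t)=e^{-t^2/2}\,\E[g^2e^{-t|g|}]$. Applying Jensen's inequality with density $g^2$, and using $\E|g|^3<2$, we obtain
\begin{equation}\label{psi}
e^{-t^2/2-2t}\le\psi(t)\le e^{-t^2/2}.
\end{equation}

\section{Replacing a Model by Weights: In Theory}
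\subsection{Intuition and Background}
We measure the cost of replacing $\F$ by weights in two ways:
\[
\Hw=\min\{\log|\K_{\omega,s}|:\K_{\omega,s}\supseteq\F\},\qquad
\dw=\inf_\omega\max_{\emptyset\ne S\in\F}d(\omega,S).
\]
The first governs guarantees based on the weighted RIP, such as those for IHWT. The second is the best threshold of \eqref{l1} that is valid for every support in the model.

An inequality $\omega(S)\le s$ that holds on $\F$ also holds on averages of members of $\F$. A weighted model therefore sees the frequency $p_j$ with which a random member uses atom $j$, but not the correlations between atoms. We should expect it to cost as much as independent atoms with those frequencies.

Accordingly, for a nonempty family $\G$ of sets, let $P(\G)$ be the convex hull of their indicator vectors, and define
\[
\Phi(\G)=\max_{\bm p\in P(\G)}\sum_jp_j\log\frac e{p_j},\qquad \Phi=\Phi(\F).
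\]
Terms with $p_j=0$ vanish. Up to an additive $r$, this is the convex program that Anari, Oveis Gharan and Vinzant \cite{AOV} use for approximate counting. Subadditivity of entropy for a uniform member of $\G$, together with $-(1-p)\log(1-p)\le p$, gives
\begin{equation}\label{subadd}
\log|\G|\le\Phi(\G).
\end{equation}
Our upper bounds on $\Phi$ will mostly come from the elementary inequality
\begin{equation}\label{young}
p\log(e/p)\le pw+e^{-w}\qquad(p\ge0,\ w\in\mathbb R).
\end{equation}

\subsection{The Cost of Weights for an Arbitrary Model}
A \emph{ranking} is a permutation $\sigma$ of $[N]$. For an integer $n\ge1$, its \emph{logarithmic weights} are
\[
\omega^{\sigma,n}_j=\sqrt{1+\log_+(\sigma(j)/n)} .
\]
Bah and Ward \cite{BW} showed that such growth makes the number of measurements linear in the weighted sparsity. Part (b) below is a form of their estimate.

\begin{lemma}\label{upper}
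Let $\omega=\omega^{\sigma,n}$.
\begin{enumerate}
\item[(a)] If $\emptyset\ne\G\subseteq\K_{\omega,s}$, then $\log|\G|\le\Phi(\G)\le(\sqrt s+\sqrt n)^2$.
\item[(b)] For every $S\ne\emptyset$, $\sqrt{d(\omega,S)}\le\sqrt{2\omega(S)}+\sqrt n+\sqrt{|S|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\varepsilon>0$,
\[
\sum_je^{-(1+\varepsilon)\omega_j^2}\le n+\sum_{i>n}(n/i)^{1+\varepsilon}\le(1+1/\varepsilon)n .
\]
Taking $w=(1+\varepsilon)\omega_j^2$ in \eqref{young} gives $\Phi(\G)\le(1+\varepsilon)s+(1+1/\varepsilon)n$. Taking $\tau^2=2(1+\varepsilon)$ in Proposition \ref{fm} and using \eqref{psi} gives $d(\omega,S)\le|S|+2(1+\varepsilon)\omega(S)+(1+1/\varepsilon)n$. Minimize both bounds over $\varepsilon$.
\end{proof}

The next two lemmas show that other weights cannot do much better.

\begin{lemma}\label{lower}
Let $\G$ be a family of sets of size at most $r$, and let $\omega$ be any weight vector. If $S\ne\emptyset$ maximizes $\omega(S)$ over $\G$, then $\sqrt{d(\omega,S)}\ge\sqrt{2\Phi(\G)}-8\sqrt r$.
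\end{lemma}
\begin{proof}
Fix $\bm p\in P(\G)$ and $\bm t=\tau\omega$. The choice of $S$ gives $\sum_jp_jt_j^2\le\sum_{j\in S}t_j^2$. Since $\psi\le1$,
\[
J_S(\bm t)\ge\sum_jp_jt_j^2+\sum_j\psi(t_j).
\]
Apply \eqref{young} with $w=(t_j+2)^2/2$, for which $2e^{-w}\le\psi(t_j)$ by \eqref{psi}. The triangle inequality in $\mathbb R^{2N}$ and the bound $\sum_jp_j\le r$ yield
\[
2\sum_jp_j\log\frac e{p_j}\le\sum_jp_j(t_j+2)^2+\sum_j\psi(t_j)\le\Big(\sqrt{J_S(\bm t)}+2\sqrt r\Big)^2 .
\]
Maximize over $\bm p$, minimize over $\tau$, and use Proposition \ref{fm} with $6\le6\sqrt r$.
\end{proof}

Given a ranking $\sigma$, let $\D(S)$ consist of the sets $T$ admitting an injection $f:T\to S$ with $\sigma(j)\le\sigma(f(j))$ for all $j\in T$. These arise from $S$ by deleting atoms and moving atoms to earlier positions. If $\omega$ is nondecreasing along $\sigma$, then $S$ maximizes $\omega(\cdot)$ over $\D(S)$.

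\begin{lemma}\label{shift}
If $|S|\le r$, then $\omega^{\sigma,2r}(S)\le r+\log|\D(S)|$.
\end{lemma}
\begin{proof}
Let $i_1<\dots<i_\ell$ be the elements of $\sigma(S)$ that exceed $2r$. The number of sequences of distinct positions whose $a$-th term is at most $i_a$ is $\prod_a(i_a-a+1)\ge\prod_a(i_a/2)$. Each sequence determines a member of $\D(S)$, and each member arises at most $\ell!\le r^\ell$ times. Hence $|\D(S)|\ge\prod_a(i_a/2r)$.
\end{proof}

\begin{theorem}\label{cost}
Every model satisfies
\[
\big|\sqrt{\Hw}-\sqrt\Phi\big|\le3\sqrt r,\qquad\big|\sqrt{\dw}-\sqrt{2\Phi}\big|\le8\sqrt r .
\]
Both upper bounds are attained by one vector $\omega=\omega^{\sigma,r}$, for which $\F\subseteq\K_{\omega,\Phi+r}$.
\end{theorem}
\begin{proof}
Let $\bm p$ attain $\Phi$. All its coordinates are positive, because $\F$ contains the singletons and $p\log(e/p)$ has infinite slope at zero. First order optimality in the direction of a member $S$ gives
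\[
\sum_{j\in S}\log(1/p_j)\le\sum_jp_j\log(1/p_j)\le\Phi .
\]
Let $\sigma$ rank the atoms by decreasing $p_j$. Then $\sigma(j)p_j\le r$ and $p_j\le1$, so $\log_+(\sigma(j)/r)\le\log(1/p_j)$. Consequently $\omega^{\sigma,r}(S)\le\Phi+r$ on $\F$, and Lemma \ref{upper} gives both upper bounds.

The lower bound on $\dw$ is Lemma \ref{lower}. For $\Hw$, suppose that $\K=\K_{\omega,s}$ contains $\F$, and now let $\sigma$ rank the atoms by increasing $\omega_j$. Then $\D(S)\subseteq\K$ for every $S\in\F$. By Lemma \ref{shift}, $\omega^{\sigma,2r}(S)\le r+\log|\K|$ on $\F$. Lemma \ref{upper}(a) gives
\[
\sqrt\Phi\le\sqrt{r+\log|\K|}+\sqrt{2r}\le\sqrt{\log|\K|}+3\sqrt r .\qedhere
\]
\end{proof}

Thus $\Hw=(1+o(1))\Phi$ and $\dw=(2+o(1))\Phi$ whenever $\Phi/r\to\infty$. In every regime the three quantities agree up to absolute constants, since each is at least $r/2$. For $\dw$, this holds because the descent cone contains a half-space of $\mathbb R^S$.

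Lemma \ref{count} now gives a bound for arbitrary matrices. If $\F\subseteq\K_{\omega,s}$ and $\delta_{\omega,2s}\le1/4$, then $m\ge c\Phi$, whatever the weights. We call $\pi(\F)=\Phi/H\ge1$ the \emph{price of weights}.

\subsection{Performance Guarantees}
\subsubsection{Performance Guarantees: Matroids and $k$-Systems}
A model is a \emph{$k$-system} if, in every restriction, the sizes of any two inclusion-maximal members differ by a factor of at most $k$. The $1$-systems are the matroids. Intersections of $k$ matroids are $k$-systems, as are the matchings of a hypergraph with edges of size at most $k$.

The closest earlier result is in \cite{AOV}. For bases of a matroid, and for common bases of two matroids, the entropy program gives the logarithm of their number up to $O(r)$. In particular, the comparison of $\Phi$ with $H$ below is known for $k=1$, with a better error term. We treat all $k$, and we construct the weights without optimizing over $P(\F)$.

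\medskip\noindent\textbf{Random greedy ranking.}
\begin{enumerate}
\item Start with $G_0=\emptyset$. At step $i$, let $U_i=\{j\notin G_{i-1}:G_{i-1}\cup\{j\}\in\F\}$. If $U_i$ is nonempty, add a uniformly random element of it to obtain $G_i$. Let $n\le r$ be the number of additions, so that $[N]=U_1\supset\dots\supset U_n\supset U_{n+1}=\emptyset$.
\item Put $\kappa(j)=\max\{i:j\in U_i\}$. Let $\sigma$ rank the atoms by decreasing $\kappa(j)$, breaking ties arbitrarily.
\item Output $\omega=\omega^{\sigma,n}$ and $s=k\sum_{i=1}^n\big(1+\log_+(|U_i|/n)\big)$.
\end{enumerate}

An atom is thus cheap if it stays available for a long time. Step 1 is equivalent to scanning the atoms in a uniformly random order, and binary search finds each $\kappa(j)$. The total is at most $N(1+\lceil\log_2r\rceil)$ membership queries. The rank need not be known.

\begin{theorem}\label{greedy}
Let $\F$ be a $k$-system. The output always satisfies $\F\subseteq\K_{\omega,s}$. For each $u>0$, with probability at least $1-e^{-u}$,
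\[
s\le k(H+r+u)\qquad\text{and}\qquad\max_{\emptyset\ne S\in\F}\sqrt{d(\omega,S)}\le\sqrt{2k(H+r+u)}+2\sqrt r .
\]
Moreover, $\sqrt\Phi\le\sqrt{k(H+r)}+\sqrt r$. Hence $\pi(\F)\le8k$, and $\pi(\F)\le(1+o(1))k$ as $H/r\to\infty$. For matroids in this regime,
\[
\Hw=(1+o(1))\log|\F|,\qquad\dw=(2+o(1))\log|\F| .
\]
\end{theorem}
\begin{proof}
Put $a_i=1+\log_+(|U_i|/n)$ for $i\le n$, and $a_{n+1}=0$. This sequence is nonincreasing. The atoms of $U_i$ occupy the first $|U_i|$ positions of the ranking, so $\omega_j^2\le a_{\kappa(j)}$.

Let $V_i=[N]\setminus U_{i+1}=\{j:\kappa(j)\le i\}$. By construction, $G_i$ is a maximal member of $\F_{V_i}$, and it has size $i$. Every $S\in\F$ therefore satisfies $|S\cap V_i|\le ki$. Summing by parts,
\[
\omega(S)\le\sum_{i=1}^n(a_i-a_{i+1})|S\cap V_i|\le k\sum_{i=1}^ni(a_i-a_{i+1})=k\sum_{i=1}^na_i=s .
\]

To bound $s$, consider
\[
Z=\sum_{\ell=0}^n\frac{|U_1|\cdots|U_\ell|}{\ell!}.
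\]
Fix an ordering of a member of size $\ell$. It occurs as the first $\ell$ choices with probability $1/(|U_1|\cdots|U_\ell|)$, where the $U_i$ are those determined by that ordering. It therefore contributes $1/\ell!$ to $\E Z$, and so $\E Z=|\F|$.

Let $\ell\le n$ be the number of indices with $|U_i|>n$. Since $\ell!\le n^\ell$,
\[
\frac sk-n=\log\frac{|U_1|\cdots|U_\ell|}{n^\ell}\le\log Z .
\]
Markov's inequality gives the bound on $s$, and Lemma \ref{upper}(b) gives the bound on $d(\omega,S)$. Some outcome has $Z\le|\F|$. For that outcome $s\le k(H+r)$, and Lemma \ref{upper}(a) bounds $\Phi$. The remaining claims follow from $r\le H/\log2$, \eqref{subadd} and Theorem \ref{cost}.
\end{proof}

The proof joins two classical ideas. The summation by parts comes from the analysis of the greedy algorithm on $k$-systems \cite{KH}, and $Z$ is Knuth's estimator for the size of a search tree \cite{Knuth}. Replacing a feasibility constraint by prices on single elements is also familiar from prophet inequalities \cite{KW}. Section \ref{examples} shows that the factor $k$ is sharp.

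When $H$ is comparable to $r$, the error terms above hide the leading constant. Define the usual $\ell_1$ phase transition curve
\[
\phi(p)=\inf_{t\ge0}\big[p(1+t^2)+(1-p)\psi(t)\big].
\]
If the atoms are partitioned into classes of sizes $N_i$, with at most $r_i$ active atoms in class $i$, the best threshold is known to be asymptotically $\sum_iN_i\phi(r_i/N_i)$ \cite{TR,OKH,Flinth}. This formula extends to all matroids.

\begin{theorem}\label{matroid}
Let $\F$ be a matroid and $\Psi=\max_{\bm p\in P(\F)}\sum_j\phi(p_j)$. Then $\sqrt\Psi-6\le\sqrt{\dw}\le\sqrt\Psi$.
\end{theorem}
\begin{proof}
The continuous function $\sum_j[p_j(1+t_j^2)+(1-p_j)\psi(t_j)]$ is affine in $\bm p$ and convex in $\bm t$. It equals $J_S(\bm t)$ when $\bm p$ is the indicator of $S$. Since $P(\F)$ is compact, the minimax theorem gives
\[
\inf_{\bm t\ge0}\max_{S\in\F}J_S(\bm t)=\Psi .
\]
By continuity we may restrict to positive $\bm t$, and these are multiples of weight vectors. Proposition \ref{fm} gives $\dw\le\Psi$.

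Conversely, fix $\omega$ and write
\[
J_S(\tau\omega)=\sum_j\psi(\tau\omega_j)+\sum_{j\in S}h(\tau\omega_j),\qquad h(t)=1+t^2-\psi(t).
\]
The function $h$ is nonnegative and increasing. Let $B$ be the basis obtained by scanning the atoms greedily in order of decreasing $\omega_j$. By the matroid greedy theorem \cite{Edmonds}, this single basis maximizes $J_S(\tau\omega)$ for every $\tau$. Thus $\min_\tau J_B(\tau\omega)\ge\Psi$, and Proposition \ref{fm} completes the proof.
\end{proof}

\subsubsection{Performance Guarantees: The Obstruction}
Suppose that $V$ is a union of $q$ disjoint members of $\F$, each of size $b\ge1$. Averaging their indicators shows that $\Phi(\F_V)\ge b\log(eq)$. If few members mix atoms from different blocks, this is much larger than $H(\F_V)$. Define
\[
\beta(\F)=\max\frac{b\log(eq)}{H(\F_V)},\qquad\pi^*(\F)=\max_{V\ne\emptyset}\pi(\F_V),
\]
where the first maximum runs over all such unions and the second over all nonempty sets. Passing to restrictions is necessary, because a large unstructured part of a model can hide an expensive small part.

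\begin{theorem}\label{blocks}
Every model on $N\ge3$ atoms satisfies
\[
\beta(\F)\le\pi^*(\F)\le5+2\beta(\F)\log\log N .
\]
For arbitrarily large $N$, there are models with $\beta(\F)\le6$ and $\pi(\F)\ge\frac13\log\log N$.
\end{theorem}
\begin{proof}
We have just seen the first inequality. Taking $b=q=1$ shows that $\beta\ge1$.

\emph{Upper bound.} Restriction cannot increase $\beta$. It therefore suffices to bound the price of a model with $N'\le N$ atoms in terms of its own $\beta$. Let $\bm p$ attain $\Phi$, and put
\[
U(v)=\{j:p_j\le e^{-v}\},\qquad M(v)=\sum_{j\in U(v)}p_j .
\]
Then $\Phi\le r+\int_0^\infty M(v)\,dv$. We claim that
\begin{equation}\label{scale}
vM(v)\le2\beta H\qquad(0<v\le\log N').
\end{equation}
Write $M=M(v)$. If $M<1$, the claim follows from $\log N'\le H$.

Otherwise, let $b=\lceil M/2\rceil\le M$. Take a maximal collection of disjoint members of size $b$ inside $U(v)$. Let $q$ be their number and $Y$ their union. By maximality, every member of the model has at most $b-1<M/2$ atoms in $U(v)\setminus Y$. Averaging, the $\bm p$-mass of $U(v)\setminus Y$ is less than $M/2$. Hence
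\[
qbe^{-v}\ge\sum_{j\in Y}p_j>M/2 .
\]
This gives $q>e^v/2$, so $vM/2\le b\log(eq)\le\beta H(\F_Y)\le\beta H$, which proves \eqref{scale}.

Put $v_0=\max(1,\log N')$. Use $M(v)\le r$ on $[0,1]$, \eqref{scale} on $(1,v_0)$, and $M(v)\le N'e^{-v}$ beyond $v_0$. We obtain
\[
\Phi\le2r+2\beta H\log v_0+1\le(5+2\beta\log\log N)H .
\]

\emph{Sharpness.} Fix $L\ge2$. For $1\le i\le L$, let $X_i$ be an array of atoms with $b_i=2^{L-i}$ rows and $q_i=2^{2^i}$ columns. The arrays are disjoint, and the total number of atoms satisfies $\log\log N\le L$. For $1\le t\le q_L$, let $S_t$ consist of column $t\bmod q_i$ of each array $X_i$. Let $\F$ consist of all subsets of the sets $S_t$, together with
\[
\K=\Big\{S:\sum_i2^i|S\cap X_i|\le2^L\Big\}.
\]
Since $q_i$ divides $q_L$, averaging the $S_t$ gives frequency $1/q_i$ on $X_i$. Therefore $\Phi\ge\sum_ib_i\log q_i=L2^L\log2$. On the other hand,
\[
|\K|\le2^{2^L}\sum_{S}2^{-\sum_i2^i|S\cap X_i|}=2^{2^L}\prod_i(1+1/q_i)^{b_iq_i}\le(2e)^{2^L}.
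\]
The sets $S_t$ have at most $4^{2^L}$ subsets in total. Thus $|\F|\le8^{2^L}$ and $\pi(\F)\ge L/3$.

It remains to bound $\beta$. Let $V$ be a union of $q$ disjoint members of size $b$. We show that $|\F_V|\ge q^{b/4}$, which is clear for $b=1$. For $2\le b<2^L$, choose $i$ with $b/4<b_i\le b/2$. Every member has at most $b_l$ atoms in $X_l$, and so fewer than $b_i$ atoms in $\bigcup_{l>i}X_l$. Hence $V$ has at least $qb_i$ atoms in $\bigcup_{l\le i}X_l$. Any $b_i$ of these form a member of $\K$, so
\[
|\F_V|\ge\binom{qb_i}{b_i}\ge q^{b/4}.
\]
Together with $|\F_V|\ge2^b$, this gives $b\log(eq)\le(4+1/\log2)H(\F_V)\le6H(\F_V)$.
\end{proof}

\section{Replacing a Model by Weights: In Practice}
\subsection{Choosing the weights}
For the power law signals of \cite{Jo}, the ranking is given and the difficulty is to choose how the weights grow. With Gaussian measurements, one growth rate serves for all signals.

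\begin{theorem}\label{universal}
Fix an integer $r\ge1$ and let $\omega^*_j=\sqrt{1+\log_+(j/2r)}$. For every nondecreasing weight vector $\omega$ and every $S$ with $1\le|S|\le r$,
\[
\sqrt{d(\omega^*,S)}\le\sqrt{d(\omega,S)}+12\sqrt r .
\]
\end{theorem}
\begin{proof}
Use the identity ranking. Lemmas \ref{upper}(b) and \ref{shift} give
\[
\sqrt{d(\omega^*,S)}\le\sqrt{2\log|\D(S)|}+(2\sqrt2+1)\sqrt r .
\]
The set $S$ maximizes $\omega(\cdot)$ over $\D(S)$. By \eqref{subadd} and Lemma \ref{lower}, the first term on the right is at most $\sqrt{d(\omega,S)}+8\sqrt r$.
\end{proof}

The competitor $\omega$ may even be chosen with knowledge of $S$. Polynomial weights have no such property. For $r=1$ and $S=\{N\}$, we have $d(\omega^*,S)=O(\log N)$. For the weights $\omega_j=\sqrt j$ considered in \cite{Jo},
\[
J_S(\tau\omega)\ge\tau^2N+\psi(1)\min(N,\lfloor\tau^{-2}\rfloor)\ge c\sqrt N,
\]
so $d(\omega,S)$ is at least of order $\sqrt N$.

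\subsection{Approximate Projection}
Replacing $\F$ by $\K_{\omega,s}$ still leaves a knapsack problem in each step of IHWT. The surrogate of \cite{RW,Jo} sorts the entries by decreasing $|a_j|/\omega_j$, as in Dantzig's rule \cite{Dantzig}, and keeps the longest initial segment of weight at most $s$.

This surrogate can fail with arbitrarily small isometry constants. Take
\[
\omega=(1,\sqrt s),\qquad\bm x=(0,1),\qquad\bm A^{\top}\bm A=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix},\qquad s^{-1/2}<\delta<1 .
\]
Starting from zero, the first gradient step gives $(\delta,1)$ and all later steps give $(\delta,1-\delta^2)$. The surrogate returns $(\delta,0)$ each time.

The remedy is to keep one more atom. Let $R_{\omega,s}(\bm a)$ retain the \emph{shortest} initial segment of weight \emph{at least} $s$, or all entries if there is no such segment. For $\bm y=\bm{Ax}+\bm e$, iterate
\begin{equation}\label{iteration}
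\bm x^0=\bm0,\qquad\bm x^{i+1}=R_{\omega,s}\big(\bm x^i+\bm A^\top(\bm y-\bm{Ax}^i)\big).
\end{equation}
Enlarged budgets also appear in \cite{RW,HIS}. Apart from inequality \eqref{exchange}, the following proof is Foucart's analysis of hard thresholding \cite{Foucart}.

\begin{theorem}\label{sort}
Suppose that $\max_j\omega_j^2\le s$ and $\delta_{\omega,5s}\le1/4$. For all $\bm x$, $\bm e$ and $S\in\K_{\omega,s}$,
\[
\|\bm x^i-\bm x_S\|_2\le2^{-i}\|\bm x_S\|_2+4\|\bm{Ax}_{\overline S}+\bm e\|_2 .
\]
\end{theorem}
\begin{proof}
Let $\bm a$ be the argument of $R_{\omega,s}$ in \eqref{iteration}, and let $G$ be the retained set, so that $\omega(G)\le2s$. We claim that
\begin{equation}\label{exchange}
\|\bm a_{S\setminus G}\|_2\le\|\bm a_{G\setminus S}\|_2 .
\end{equation}
This is trivial if $G=[N]$. Otherwise $\omega(G)\ge s\ge\omega(S)$, and with $\theta=\min_{j\in G}|a_j|/\omega_j$ we have
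\[
\|\bm a_{S\setminus G}\|_2^2\le\theta^2\omega(S\setminus G)\le\theta^2\omega(G\setminus S)\le\|\bm a_{G\setminus S}\|_2^2 .
\]

Put $\bm\xi=(\bm a-\bm x_S)_{S\cup G}$. By \eqref{exchange}, $\|\bm x_{S\setminus G}\|_2\le\|\bm\xi_{S\setminus G}\|_2+\|\bm\xi_{G\setminus S}\|_2\le\sqrt2\|\bm\xi\|_2$. Hence
\[
\|\bm x^{i+1}-\bm x_S\|_2^2=\|\bm\xi_G\|_2^2+\|\bm x_{S\setminus G}\|_2^2\le3\|\bm\xi\|_2^2 .
\]
With $\bm e'=\bm{Ax}_{\overline S}+\bm e$, we have $\bm a-\bm x_S=(\bm I-\bm A^\top\bm A)(\bm x^i-\bm x_S)+\bm A^\top\bm e'$. The set $S\cup G\cup\operatorname{supp}\bm x^i$ has weight at most $5s$, so
\[
\|\bm\xi\|_2\le\tfrac14\|\bm x^i-\bm x_S\|_2+\sqrt{5/4}\,\|\bm e'\|_2 .
\]
Thus $\|\bm x^{i+1}-\bm x_S\|_2\le\frac12\|\bm x^i-\bm x_S\|_2+2\|\bm e'\|_2$, and the theorem follows by induction.
\end{proof}

\begin{cor}\label{recovery}
Let $\F$ be a $k$-system, and let $\omega,s$ come from random greedy ranking. Independently, draw $\bm A$ with independent $\mathcal N(0,1/m)$ entries, where $m\ge Ck(H+u)$ and $u>0$. With probability at least $1-2e^{-u}$, for all $\bm x$, $\bm e$, $S\in\F$ and $i$,
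\[
\|\bm x^i-\bm x\|_2\le2^{-i}\|\bm x\|_2+6\|\bm x_{\overline S}\|_2+\frac4{\sqrt s}\|\bm x_{\overline S}\|_{\omega,1}+4\|\bm e\|_2 .
\]
\end{cor}
\begin{proof}
Since $\K_{\omega,s}$ contains $\F$, it contains all singletons, and so $\max_j\omega_j^2\le s$. Since $n\le s$, Lemma \ref{upper} gives $\log|\K_{\omega,5s}|\le11s$. Theorem \ref{greedy} and Lemma \ref{count} now give $\delta_{\omega,5s}\le1/4$ with the stated probability.

By \cite[Proposition 3.5]{Jo}, for $s'\ge2\max_j\omega_j^2$ every $\bm z$ satisfies
\[
\|\bm{Az}\|_2\le\sqrt{1+\delta_{\omega,s'}}\,\big(\|\bm z\|_2+2\|\bm z\|_{\omega,1}/\sqrt{s'}\big).
\]
Apply this with $s'=5s$ and $\bm z=\bm x_{\overline S}$ in Theorem \ref{sort}, and use the triangle inequality.
\end{proof}

The model is consulted only before the measurements are taken. Each iteration then costs two matrix-vector products and one sort. For fixed $k$, the number of measurements matches the order in Lemma \ref{count}. For a general model, the same proof applies to the weights of Theorem \ref{cost} when $m\ge C(\Phi+u)$.

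\subsection{Examples}\label{examples}
\emph{Forests.} Let the atoms be the edges of a graph, and let $\F$ be its forests. Orienting each tree toward a root shows that $H\le\sum_v\log(1+\deg v)$. This model is a matroid, so $O\big(\sum_v\log(1+\deg v)\big)$ measurements suffice.

\medskip\noindent\emph{Exclusion constraints.} Supports with a prescribed minimum separation form a $2$-system on the line and a $5$-system in the plane, for any finite set of candidate locations. Three-dimensional matchings form a $3$-system, and exact projection onto them is NP-hard. In all these cases Corollary \ref{recovery} needs only $O(H)$ measurements.

\medskip\noindent\emph{Blocks.} Take $q$ disjoint blocks of size $b$, and admit every subset of a single block. This is a $b$-system with $\Phi\ge b\log(eq)$ and $\log q\le H\le\log q+b\log2$. With $b=k$ and $q\to\infty$, the price tends to $k$, so Theorem \ref{greedy} is sharp.

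With $b=\lceil\log q\rceil$, the price has order $\log N$. No model has a price of larger order, because \eqref{young} with $w=\log(N/r)$ gives $\Phi\le r\log(eN/r)$.

\medskip\noindent\emph{Wavelet trees.} Let the atoms form a complete binary tree with $D$ levels. Admit the subsets of subtrees that contain the root and have $r$ nodes. The Catalan bound gives $H\le r\log8$.

Take $r=2^h-1+D-h$, where $D\ll2^h\ll N$. Each of the $2^{D-h}$ complete subtrees on the bottom $h$ levels is a member, and these subtrees are disjoint. Hence $\Phi=(1+o(1))r\log(N/r)$, and Theorem \ref{cost} gives
\[
\dw=(2+o(1))\,r\log(N/r).
\]
This is the threshold of unweighted $\ell_1$ minimization. In the worst case over this model, no fixed weights improve even the leading constant.

\section{Conclusion and Future Directions}
The cost of describing a support model by weights is its maximum entropy $\Phi$, and logarithmic weights along a suitable ranking attain it. This cost matches that of the model for matroids, and is asymptotically within a factor $k$ for $k$-systems. A price much larger than $\log\log N$ always comes from disjoint blocks that the model rarely mixes.

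Our lower bounds concern weighted $\ell_1$ minimization with Gaussian matrices, and the weighted RIP with arbitrary matrices. Three questions remain.
\begin{enumerate}
\item Can IHWT, with Gaussian measurements and suitable weights, recover a model from $o(\Phi)$ measurements, although the weighted RIP then fails?
\item The factor $k$ is sharp for $k$-systems. What is the largest price of an intersection of $k$ matroids?
\item For bounded orthonormal systems, the weights in \cite{RW} must also dominate the sup norms of the atoms. Which models can be replaced by weights in that setting?
\end{enumerate}

\end{document}
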